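# Logarithmic Limits on the Gain from Lifting in Primal and Dual Decision Rule Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liftings tighten the bounds that primal and dual linear decision rules provide for a stochastic program. We determine how large this improvement can be for linear programs with fixed recourse whose uncertain parameters have a sign-symmetric distribution on a cube, with common variance $\sigma^2$. Suppose that the lifting is also sign-symmetric and that its support is described or approximated by $\ell$ linear inequalities. Then, on every one-stage or multistage instance, the lifted bounds are no stronger than the linear decision rule bounds after the uncertainty is rescaled by the factor $\sigma^{-2}\log_2\ell$. This factor is optimal up to an additive $2\sigma^{-2}$ for $4k+2\le\ell\le 2^k$, where $k$ is the number of uncertain parameters. Second-order cones do not change its leading term. With semidefinite blocks of order $r$, the factor is $\sigma^{-2}\mathcal O(\log\ell+\sqrt{r\log r})$, and a term of order $\sqrt r$ is necessary. For one-stage problems we obtain similar limits for liftings without symmetry. These hold for most sign patterns of the data, up to a small fraction of the linear decision rule gap.

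## 1 Introduction

Linear decision rules turn an adaptive optimization problem into a convex program of moderate size [3]. Applied to a stochastic program and to its dual, they bracket the optimal value [17]. Georghiou, Wiesemann and Kuhn [13] narrow this bracket by mapping the uncertain parameters to a higher-dimensional space and using linear rules there. Their Theorem 3.8 states that both bounds can only improve. The computational price is a conic description of the convex hull of the lifted support, or of an outer approximation. Their piecewise linear, multilinear and convex examples lead to linear and second-order cone programs, which they prefer to the semidefinite programs arising from polynomial rules [1].

This paper proves a converse of that theorem. We define the *gain* of a lifting as the smallest rescaling of the uncertainty that allows linear rules to match it on every instance. If the gain is $\rho$, then every feasible lifted policy can be replaced by a linear policy that has the same expected cost and is feasible on the support shrunk by the factor $\rho$. We ask how much gain a conic description of a given size can deliver.

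Throughout, the distribution is supported on $[-1,1]^k$, is invariant under sign changes of the coordinates, and has marginal variances $\sigma^2$. The uniform distribution used in the experiments of [13] has $\sigma^2=1/3$. We obtain three main results.

1. A sign-symmetric lifting described by $\ell$ linear inequalities has gain at most $\sigma^{-2}\log_2\ell$. No assumption is made on the shape of its components or on the number of auxiliary variables. The constant is sharp, and second-order cones add only a lower-order term. The multilinear liftings of [13] come within a factor $\sigma^{-2}$ of this limit.

2. With semidefinite blocks of order at most $r$, a sign-symmetric lifting has gain $\sigma^{-2}\mathcal O(\log\ell+\sqrt{r\log r})$. Quadratic rules attain at least $\sqrt{r-1}/\sigma$. Thus, a polynomial gain at polynomial size requires blocks of polynomial order.

3. For an arbitrary lifting and a one-stage instance with $m$ constraints, the second bound persists for all but a fraction $\delta$ of the sign patterns of the data. The term $\log\ell$ becomes $\log(\ell m/(\delta\eta))$, and there is an error of $\eta$ times the linear decision rule gap. The exceptional patterns cannot be avoided.

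The gain never exceeds $k/\sigma^2$, so these results are informative when $k$ is large compared with $\log\ell$.

Earlier guarantees and lower bounds for decision rules mostly compare a policy class with the true optimum on a worst-case robust instance. This has been done for affine [5], piecewise static [10] and piecewise affine policies [2]. The closest instance-wise statement is due to Thomä, Walther and Schiffer [21]. They show that the piecewise linear liftings of [13] are equivalent to affine policies in a robust covering model, and they escape this collapse by tightening the formulation. Thomä, Schiffer and Wiesemann [20] improve the scheme in stochastic and data-driven settings. Our limits apply to any tightening that meets the stated hypotheses, and they also cover the dual bound.

The proofs draw on the theory of extended formulations. We use the factorizations of [16, 24], and our entropy argument follows the conditioning and direct sum approach of [7, 8]. Averaging over sign changes to compare a general formulation with a canonical one appears in [9]. For communication protocols with $d$ bits, a related Fourier weight is known to be $\mathcal O(d)$ [14] and even $\mathcal O(\sqrt d)$ [15]. Those results concern bounded functions. We need a bound relative to the mean of a nonnegative function, for which the logarithm of the size is the correct order, and we find its exact constant. Our treatment of semidefinite blocks is related to the separation of flat and peaked factors in [11, 19].

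Section 2 introduces the bounds, and Section 3 derives a formula for the gain. Section 4 treats linear and second-order conic descriptions, and Section 5 semidefinite ones. Section 6 removes the symmetry of the lifting. Section 7 covers multistage programs, and Section 8 applies the results to two instances.

**Notation** We write $Q=\{-1,1\}^k$, $\circ$ for the componentwise product, and $\mathrm e$ for the vector of ones. Unless stated otherwise, $a,u,z\in Q$ are uniformly distributed inside expectations, with $a$ and $u$ independent. The $j$th row of a matrix $S$, viewed as a column vector, is $S_j$. The Shannon entropy $H$ is measured in bits. Constants in $\mathcal O(\cdot)$ are absolute. Unlike [13], we do not include a constant component in $\xi$.

## 2 Primal and Dual Bounds

We consider the one-stage stochastic program

$$
\text{minimize}\quad \mathbb E\big[c(\xi)^\top x(\xi)\big]\qquad\text{subject to}\quad Ax(\xi)\le b(\xi)\quad\text{a.s.} \tag{$\mathcal{SP}$}
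$$

over bounded measurable policies $x$. Here $A\in\mathbb R^{m\times n}$, $c(\xi)=c_0+C\xi$ and $b(\xi)=b_0+B\xi$. The following conditions are always in force.

**(D1)** The support of $\xi$ is $\Xi=[-1,1]^k$.

**(D2)** For every $a\in Q$, the vector $a\circ\xi$ has the same law as $\xi$. Moreover, $\mathbb E[\xi_i^2]=\sigma^2$ for all $i$.

Hence $\mathbb E[\xi]=0$ and $\mathbb E[\xi\xi^\top]=\sigma^2\mathbb I$. We may also write $\xi=u\circ\mu$, where $u$ is uniform on $Q$ and independent of $\mu\in[0,1]^k$.

By a *lifting* we mean an operator $L:\Xi\to\mathbb R^{k'}$ together with a conic description of a set $\widehat\Xi$, subject to two conditions.

**(L1)** The components of $L$ are continuous and linearly independent, $L_1=1$, and $RL(\xi)=\xi$ for some matrix $R$.

**(L2)** The set $\widehat\Xi$ is compact, satisfies $L(\Xi)\subseteq\widehat\Xi\subseteq\{\xi':\xi_1'=1,\ R\xi'\in\Xi\}$, and has the form

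$$
\widehat\Xi=\big\{\xi':\exists\zeta\ \text{ with }\ W\xi'+V\zeta-h\in\mathcal K,\ \ W'\xi'+V'\zeta=h'\big\}.
$$

Condition **(L1)** restates the axioms of [13]. Condition **(L2)** admits exact convex hulls as well as outer approximations.

The *size* of the lifting is $\ell=\dim\mathcal K$, so equations and auxiliary variables are free. The lifting is *polyhedral* if $\mathcal K=\mathbb R^\ell_+$, and *second-order conic* if $\mathcal K$ is a product of Lorentz cones and half-lines. It is *$r$-semidefinite* if $\mathcal K$ is a product of positive semidefinite cones of order at most $r$. In that case we view the elements of $\mathcal K$ as block diagonal matrices. We consider only these three types.

Let $\mathcal V$ be the span of the components of $L$. The functions whose nonnegativity the lifting can certify form the closed convex cone

$$
\mathcal C=\big\{v^\top L:\ v^\top\xi'\ge0\ \ \forall\xi'\in\widehat\Xi\big\}\subseteq\mathcal V .
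$$

The lifted upper and lower bounds associated with $\widehat\Xi$ in [13] can then be written as

$$
\begin{aligned}
\mathrm{LUB}&=\inf\big\{\mathbb E[c^\top x]:\ x\in\mathcal V^n,\ \ b-Ax\in\mathcal C^m\big\},\\
\mathrm{LLB}&=\inf\big\{\mathbb E[c^\top x]:\ x\in\mathcal V^n,\ \ \mathbb E[(b-Ax)f]\ge0\ \ \forall f\in\mathcal C\big\}.
\end{aligned}
$$

**Definition 2.1** *A lifting is* sign-symmetric *if $f\in\mathcal C$ implies $f(a\circ\cdot)\in\mathcal C$ for all $a\in Q$.*

For exact convex hulls, this just means that $\mathcal V$ is invariant under sign changes. Examples from [13] include the multilinear liftings, axial segmentations with symmetric breakpoints, and the folding directions $\mathrm e_i$ and $\mathrm e_i\pm\mathrm e_j$ with a breakpoint at zero. No symmetry is required of the problem data.

We compare the lifted bounds with linear ones. For $\gamma>0$, replace $B$ by $\gamma B$ and $C$ by $C/\gamma$, and write a linear rule as $x_0+\gamma X\xi$. With $s_0=b_0-Ax_0$ and $S=B-AX$, the linear decision rule bounds of this rescaled problem are

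$$
\begin{aligned}
\mathrm{UB}(\gamma)&=\inf_{x_0,X}\big\{c_0^\top x_0+\sigma^2\operatorname{Tr}(C^\top X):\ \gamma\|S_j\|_1\le s_{0j}\ \ \forall j\big\},\\
\mathrm{LB}(\gamma)&=\inf_{x_0,X}\big\{c_0^\top x_0+\sigma^2\operatorname{Tr}(C^\top X):\ \gamma\sigma^2\|S_j\|_\infty\le s_{0j}\ \ \forall j\big\}.
\end{aligned}
$$

Both are nondecreasing in $\gamma$, and $\gamma=1$ gives the bounds of [17] for $\mathcal{SP}$. Equivalently, $\mathrm{UB}(\gamma)$ is the least expected cost in $\mathcal{SP}$ of a linear rule that is feasible on $[-\gamma,\gamma]^k$.

We will need the following form of the factorization theorem [16, 24].

**Lemma 2.2** *There is a map $\Phi:\Xi\to\mathcal K$ such that every $f\in\mathcal C$ equals $\langle\Lambda,\Phi(\cdot)\rangle$ for some $\Lambda\in\mathcal K$. In particular, $\ell>k$.*

**Proof** Let $\Phi(\xi)$ be the conic slack of any feasible pair $(L(\xi),\zeta)$. Let $F$ be the smallest face of $\mathcal K$ that contains all feasible slacks. Slater's condition holds relative to $F$, and $F$ is self-dual in its span.

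For $f=v^\top L\in\mathcal C$, conic duality therefore gives $f=\lambda_0+\langle\Lambda,\Phi\rangle$ with $\Lambda\in F$ and $\lambda_0=\min_{\xi'\in\widehat\Xi}v^\top\xi'\ge0$. For $f=1\pm\xi_1$ we have $\lambda_0=0$. Adding these two representations shows that nonnegative constants can be absorbed into $\Lambda$. Finally, $\mathcal C$ contains all functions $1\pm\xi_i$, which span a space of dimension $k+1$. ∎

## 3 The Gain of a Lifting

We define the *gain* of a lifting as

$$
\rho=\sigma^{-2}\sup\big\{\|\mathbb E[f(\xi)\,\xi]\|_1:\ f\in\mathcal C,\ \mathbb E[f]=1\big\}. \tag{1}
$$

It measures how far a certified density can move the mean of $\xi$, and it lies in $[1,k/\sigma^2]$. This single number governs both bounds.

**Theorem 3.1** *For every lifting and every instance of $\mathcal{SP}$,*

$$
\mathrm{LUB}\ \ge\ \mathrm{UB}(1/\rho)\qquad\text{and}\qquad \mathrm{LLB}\ \le\ \mathrm{LB}(\rho). \tag{2}
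$$

*If $\rho$ is replaced by any smaller positive number, each inequality fails on some strictly feasible instance.*

**Proof** Let $x$ be feasible for $\mathrm{LUB}$, with slack $s=b-Ax$. Set $x_0=\mathbb E[x]$ and $X=\sigma^{-2}\mathbb E[x\xi^\top]$. This pair has objective value $\mathbb E[c^\top x]$, and it satisfies $s_{0j}=\mathbb E[s_j]$ and $\sigma^2S_j=\mathbb E[s_j\xi]$. Since $s_j\in\mathcal C$, definition (1) gives $\|S_j\|_1\le\rho s_{0j}$. This proves the first inequality.

Let $(x_0,X)$ be feasible for $\mathrm{LB}(\rho)$. The rule $x=x_0+X\xi$ has the same objective value. For $f\in\mathcal C$, its slack satisfies

$$
\mathbb E[s_jf]=s_{0j}\mathbb E[f]+S_j^\top\mathbb E[f\xi]\ \ge\ \big(s_{0j}-\rho\sigma^2\|S_j\|_\infty\big)\mathbb E[f]\ \ge\ 0 .
$$

This proves the second inequality.

Now let $0<\rho'<\rho$ and $\tau=\rho'\sigma^2$. Choose $f\in\mathcal C$ and $a\in Q$ with $\mathbb E[f]=1$ and $a^\top\mathbb E[f\xi]>\tau$. As $\widehat\Xi$ is compact, $1-\epsilon f\in\mathcal C$ for some $\epsilon>0$.

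Consider minimizing $\mathbb E[(\tau-a^\top\xi)x]$ subject to $0\le x\le1$. The rule $x=\epsilon f$ shows that $\mathrm{LUB}<0$. Every point feasible for $\mathrm{UB}(1/\rho')$ satisfies $\|X\|_1\le\rho'x_0$ and thus has nonnegative cost.

Next, consider minimizing $\mathbb E[x]$ subject to $x\ge0$ and $x\ge a^\top\xi-\tau$. The zero rule shows that $\mathrm{LB}(\rho')\le0$. Every rule feasible for $\mathrm{LLB}$ satisfies

$$
\mathbb E[x]=\mathbb E[x(1-\epsilon f)]+\epsilon\,\mathbb E[xf]\ \ge\ \epsilon\big(a^\top\mathbb E[f\xi]-\tau\big)>0 .\qquad∎
$$

For sign-symmetric liftings, bounding $\rho$ is a finite problem. We say that $g:Q\to\mathbb R_+$ *factors through* $\mathcal K$ if there are maps $\Lambda,\Phi:Q\to\mathcal K$ with

$$
g(a\circ u)=\langle\Lambda(a),\Phi(u)\rangle\qquad\forall a,u\in Q. \tag{3}
$$

**Lemma 3.2** *Consider a sign-symmetric lifting. If $\|\mathbb E[g(z)z]\|_1\le\beta\,\mathbb E[g]$ for every $g$ that factors through $\mathcal K$, then $\rho\le\beta/\sigma^2$.*

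**Proof** Fix $f\in\mathcal C$ and $\mu\in[0,1]^k$. Applying Lemma 2.2 to each function $f(a\circ\cdot)$ at the points $u\circ\mu$ shows that $g(z)=f(z\circ\mu)$ factors through $\mathcal K$. Since $\mu_i\le1$, we obtain $\|\mathbb E[f\xi\mid\mu]\|_1\le\beta\,\mathbb E[f\mid\mu]$. Averaging over $\mu$ proves the claim. ∎

## 4 Polyhedral and Second-Order Conic Liftings

### 4.1 Polyhedral Liftings

Our main tool is an entropy inequality.

**Lemma 4.1** *Let $a,u\in Q$ be random vectors with arbitrary laws that are conditionally independent given a random variable $J$ with at most $\ell$ values. Then $z=a\circ u$ satisfies*

$$
\|\mathbb E[z]\|_1\ \le\ \log_2\ell+k-H(a\mid z).
$$

**Proof** The binary entropy function satisfies $h(p)\le(4p(1-p))^{1/\ln4}\le2\sqrt{p(1-p)}$, see [22]. Hence $(s+t)\,h(s/(s+t))\le2\sqrt{st}$ for $s,t\ge0$.

Fix a coordinate $i$ and a value $j$ of $J$. Given $J=j$, let $p$ and $q$ be the probabilities of $a_i=1$ and $u_i=1$. The event $z_i=1$ consists of two outcomes with probabilities $pq$ and $(1-p)(1-q)$. The event $z_i=-1$ consists of two outcomes with probabilities $p(1-q)$ and $(1-p)q$. With $\alpha=2p-1$ and $\alpha'=2q-1$, it follows that

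$$
H(a_i\mid z_i,J=j)\le4\sqrt{p(1-p)q(1-q)}=\sqrt{(1-\alpha^2)(1-\alpha'^2)}\le1-|\alpha\alpha'| .
$$

As $\alpha\alpha'=\mathbb E[z_i\mid J=j]$, averaging over $j$ gives $H(a_i\mid z_i,J)\le1-|\mathbb E[z_i]|$. Therefore

$$
H(a\mid z)\le H(J)+H(a\mid z,J)\le\log_2\ell+\sum_{i=1}^kH(a_i\mid z_i,J)\le\log_2\ell+k-\|\mathbb E[z]\|_1 .\qquad∎
$$

**Theorem 4.2** *Every sign-symmetric polyhedral lifting of size $\ell$ has gain*

$$
\rho\ \le\ \sigma^{-2}\log_2\ell .
$$

**Proof** Let $g$ satisfy (3) with $\mathcal K=\mathbb R_+^\ell$, and normalize it so that $\mathbb E[g]=1$. Give the triple $(a,u,j)$ probability $4^{-k}\Lambda_j(a)\Phi_j(u)$. Then $a$ and $u$ are independent given $j$.

The pair $(a,z)$, where $z=a\circ u$, has probabilities $4^{-k}g(z)$. Thus $z$ has density $g$, and $a$ is uniform and independent of $z$. Since $H(a\mid z)=k$, Lemma 4.1 shows that Lemma 3.2 applies with $\beta=\log_2\ell$. ∎

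Two examples show that the bound is accurate.

**Example 4.3 (Multilinear Liftings)** Split $\xi$ into $k/d$ blocks of size $d$, and include all multilinear monomials within each block. By [13, Proposition 5.8], the exact convex hull has a polyhedral description of size $\ell=(k/d)2^d$. The function $f=\prod_{i\le d}(1+\xi_i)$ belongs to $\mathcal C$. It has mean one, and $\mathbb E[f\xi_i]=\sigma^2$ for $i\le d$. Hence

$$
\rho\ \ge\ d=\log_2\ell-\log_2(k/d).
$$

**Example 4.4 (Products of Hinges)** Let $4k+2\le\ell\le2^k$, $d=\lfloor\log_2(\ell/2)\rfloor$ and $\tau\in(0,1)$. Append to $(1,\xi)$ the functions

$$
\psi_v(\xi)=\prod_{i\le d}\max\{v_i\xi_i-\tau,0\},\qquad v\in\{-1,1\}^d .
$$

They have disjoint supports. Describe $\widehat\Xi$ by $\xi\in\Xi$, $\psi\ge0$ and $\sum_v\psi_v\le1$. This lifting is sign-symmetric and has size $2k+2^d+1\le\ell$.

Taking $f$ proportional to $\psi_{\mathrm e}$ in (1) gives $\rho\ge\tau d/\sigma^2$. For $\tau$ close to one, we obtain

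$$
\rho\ \ge\ \sigma^{-2}(\log_2\ell-2).
$$

### 4.2 Second-Order Conic Liftings

Lemma 4.1 tolerates small perturbations. We can therefore combine it with a theorem of Ben-Tal and Nemirovski [4]. For $\epsilon\in(0,1/2]$, the $d$-dimensional Lorentz cone is contained in a polyhedral cone $P\subseteq\{(t,y):\|y\|_2\le(1+\epsilon)t\}$ that is the projection of a system of $\mathcal O(d\log(1/\epsilon))$ homogeneous linear inequalities.

**Theorem 4.5** *Every sign-symmetric second-order conic lifting of size $\ell$ has gain*

$$
\rho\ \le\ \sigma^{-2}\big(\log_2\ell+\log_2\log_2\ell+\mathcal O(1)\big).
$$

**Proof** Let $g$ satisfy (3) with $\mathbb E[g]=1$. Consider the contribution $\langle\lambda(a),\phi(u)\rangle$ of one cone, of dimension $d$. If the cone is a half-line, or if $\mathbb E[\phi]$ lies on its boundary, then all vectors $\phi(u)$ lie on one ray. The contribution is then a single product of a nonnegative function of $a$ and a nonnegative function of $u$.

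Otherwise, apply an automorphism of the cone to $\phi$, and its inverse adjoint to $\lambda$, so that $\mathbb E[\phi]=(1,0)$. The axial components $\lambda_0$ and $\phi_0$ then satisfy

$$
\mathbb E[\lambda_0(a)\phi_0(u)]=\mathbb E\langle\lambda(a),\phi(u)\rangle .
$$

The linear form $\phi\mapsto\langle\lambda(a),\phi\rangle+\epsilon\lambda_0(a)\phi_0$ is nonnegative on $P$. By Farkas' lemma, its value at $\phi(u)$ is a sum of $\mathcal O(d\log(1/\epsilon))$ such nonnegative products.

Let $G(a,u)\ge0$ be the sum of the terms $\lambda_0(a)\phi_0(u)$ over the cones of the second kind, so that $\mathbb E[G]\le1$. For $\epsilon=1/(2\ell)$, the function $g(a\circ u)+\epsilon G(a,u)$ is a sum of $\ell'=\mathcal O(\ell\log\ell)$ nonnegative products. After normalization it defines a law to which Lemma 4.1 applies.

This law is a mixture in which the law with density $g(a\circ u)$ has weight at least $1-\epsilon$. Conditional entropy is concave, so $H(a\mid z)\ge(1-\epsilon)k$ under the mixture. The mean of $z$ under the mixture is within $2\epsilon k$ of $\mathbb E[g(z)z]$ in the 1-norm. Consequently,

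$$
\|\mathbb E[g(z)z]\|_1\le\log_2\ell'+3\epsilon k\le\log_2\ell'+3/2,
$$

and Lemma 3.2 completes the proof. ∎

## 5 Semidefinite Liftings

For semidefinite factors we first remove large peaks by reweighting. The following lemma is a variant of the changes of density of Lewis [18] and Forster [12].

**Lemma 5.1** *Let $\Psi$ map a finite set with the uniform distribution to the positive semidefinite matrices of order $N$, and let $\eta\in(0,1)$. There is a function $w$ with values in $[0,1]$ such that $\mathbb E[w]=1-\eta$ and $w\Psi\preceq(N/\eta)\,\mathbb E[w\Psi]$ everywhere.*

**Proof** Assume first that $\Psi\succeq\epsilon\mathbb I$ for some $\epsilon>0$. Minimize

$$
\mathbb E\big[\ln(1+\langle T,\Psi\rangle)\big]-\frac\eta N\ln\det T
$$

over $T\succ0$. If $T$ has eigenvalues $\tau_1\ge\dots\ge\tau_N$, this expression is at least

$$
\ln(1+\epsilon\tau_1)-\eta\ln\tau_1+\frac\eta N\sum_i\ln(\tau_1/\tau_i).
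$$

Its sublevel sets are therefore compact, and a minimizer $T$ exists.

Set $w=1/(1+\langle T,\Psi\rangle)$. Stationarity gives $\mathbb E[w\Psi]=(\eta/N)T^{-1}$, and taking the inner product with $T$ gives $\mathbb E[1-w]=\eta$. Moreover, $\langle T,w\Psi\rangle\le1$ implies $w\Psi\preceq T^{-1}$. In the general case, apply this argument to $\Psi+\epsilon\mathbb I$ and take a limit point of the weights as $\epsilon\downarrow0$. ∎

We use two standard facts about a uniform vector $u\in Q$.

- Symmetric matrices $N_i$ of order $r$ satisfy $\mathbb E[\lambda_{\max}(\sum_iu_iN_i)]\le(2\|\sum_iN_i^2\|\ln r)^{1/2}$, see [23, Theorem 4.6.1].
- A convex function $F$ with Euclidean Lipschitz constant $K$ satisfies $\mathbb P(F(u)>\mathbb E[F]+t)\le e^{-t^2/(8K^2)}$, see [6, Theorem 6.10].

For $\theta\ge1$, define

$$
\kappa(r,\theta)=2\sqrt{(r+2\theta)\ln r}+4\theta+2=\mathcal O\big(\theta+\sqrt{r\log r}\big).
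$$

**Lemma 5.2** *Let $\mathcal K$ be a product of positive semidefinite cones of order at most $r$. If $\Lambda,\Phi:Q\to\mathcal K$ satisfy $\Lambda\preceq e^\theta\mathbb E[\Lambda]$ and $\Phi\preceq e^\theta\mathbb E[\Phi]$ everywhere, then*

$$
\big\|\mathbb E\big[\langle\Lambda(a),\Phi(u)\rangle\,a\circ u\big]\big\|_1\ \le\ \kappa(r,\theta)\,\mathbb E\langle\Lambda(a),\Phi(u)\rangle . \tag{4}
$$

**Proof** By the triangle inequality, it suffices to treat one block. Compress both maps to the range of $D=\mathbb E[\Lambda]$, and replace them by $D^{-1/2}\Lambda D^{-1/2}$ and $D^{1/2}\Phi D^{1/2}$. This preserves the hypotheses and all inner products. Excluding trivial cases and rescaling $\Phi$, we may assume that $\mathbb E[\Lambda]=\mathbb I$ and that $p=\operatorname{Tr}\Phi$ has mean one. The right-hand side of (4) is then $\kappa(r,\theta)$, and $p\le e^\theta$.

After changing the signs of some coordinates of $a$, the vector on the left of (4) is nonnegative. Put $N_i=\mathbb E[a_i\Lambda(a)]$ and $F(u)=\lambda_{\max}(\sum_iu_iN_i)$. The left-hand side of (4) equals

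$$
\mathbb E\Big\langle\sum_iu_iN_i,\Phi(u)\Big\rangle\ \le\ \mathbb E[pF].
$$

We will bound the Lipschitz constant and the mean of $F$.

Fix a unit vector $v$. The function $q(a)=v^\top\Lambda(a)v$ is a density bounded by $e^\theta$. By Jensen's inequality, every function $Y$ on $Q$ satisfies

$$
\mathbb E[qY]\le\theta+\ln\mathbb E[e^Y]. \tag{5}
$$

Let $m_v=\mathbb E[q(a)a]$. Taking $Y=m_v^\top a$ gives $\|m_v\|_2^2\le\theta+\|m_v\|_2^2/2$. Since $F(u)=\max_v u^\top m_v$, the function $F$ is convex with Lipschitz constant at most $\sqrt{2\theta}$.

Next, let $M=\mathbb E[\Lambda(a)v\,a^\top]$, so that $\|M\|_F^2=v^\top(\sum_iN_i^2)v$. For a unit vector $v'$ and $y\in\mathbb R^k$, two applications of the Cauchy–Schwarz inequality give

$$
v'^\top My\le\mathbb E\Big[\sqrt{v'^\top\Lambda v'}\,\sqrt q\,|a^\top y|\Big]\le\big(\mathbb E[q\,(a^\top y)^2]\big)^{1/2}.
$$

Thus $\|My\|_2^2\le\mathbb E[q(a^\top y)^2]$. Let $\Pi$ be the orthogonal projection onto the row space of $M$, which has dimension at most $r$. Summing over an orthonormal basis of that space gives $\|M\|_F^2\le\mathbb E[q\|\Pi a\|_2^2]$.

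For an independent standard Gaussian vector $\chi$,

$$
\mathbb E\big[e^{\|\Pi a\|_2^2/4}\big]=\mathbb E\big[e^{\chi^\top\Pi a/\sqrt2}\big]\le\mathbb E\big[e^{\|\Pi\chi\|_2^2/4}\big]\le2^{r/2}.
$$

Hence (5) implies $\|M\|_F^2\le4\theta+2r$. As $v$ was arbitrary, $\|\sum_iN_i^2\|\le4\theta+2r$, and therefore $\mathbb E[F]\le2\sqrt{(r+2\theta)\ln r}$. Finally,

$$
\mathbb E[pF]\le\mathbb E[F]+\int_0^\infty\min\big\{1,\,e^{\theta-t^2/(16\theta)}\big\}\,dt\le\mathbb E[F]+4\theta+2 .\qquad∎
$$

**Theorem 5.3** *Every sign-symmetric $r$-semidefinite lifting of size $\ell$ has gain*

$$
\rho\ \le\ \sigma^{-2}\big(\kappa(r,\ln(2k\ell))+1\big)=\sigma^{-2}\,\mathcal O\big(\log\ell+\sqrt{r\log r}\big).
$$

**Proof** Let $g$ satisfy (3). The matrices $\Lambda$ and $\Phi$ have order at most $\ell$. Apply Lemma 5.1 to each of them with $\eta=1/(2k)$, and call the weights $t(a)$ and $w(u)$. Lemma 5.2 applies to $t\Lambda$ and $w\Phi$ with $\theta=\ln(2k\ell)$.

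Averaging $g(a\circ u)$ over either argument gives $\mathbb E[g]$. Together with $1-tw\le(1-t)+(1-w)$, this yields $\mathbb E[(1-tw)g(a\circ u)]\le\mathbb E[g]/k$. Splitting $g=twg+(1-tw)g$, we obtain $\|\mathbb E[g(z)z]\|_1\le(\kappa(r,\theta)+1)\mathbb E[g]$. The claim follows from Lemma 3.2 and $k<\ell$. ∎

**Example 5.4 (Quadratic Liftings)** Let $2\le r\le k+1$ and $y=(\xi_1,\dots,\xi_{r-1})$. Append to $(1,\xi)$ the distinct entries of $Z=yy^\top$. Describe $\widehat\Xi$ by

$$
\xi\in\Xi,\qquad Z_{ii}\le1\ \ \forall i,\qquad\begin{pmatrix}1&y^\top\\y&Z\end{pmatrix}\succeq0 .
$$

This lifting is sign-symmetric and $r$-semidefinite, with size $\mathcal O(k+r^2)$. The function

$$
f=\frac12\Big(1+\frac{\mathrm e^\top y}{\sigma\sqrt{r-1}}\Big)^2
$$

belongs to $\mathcal C$ and has mean one. Since $\|\mathbb E[f\xi]\|_1=\sigma\sqrt{r-1}$, we have $\rho\ge\sqrt{r-1}/\sigma$. For fixed $\sigma$, the dependence on $r$ in Theorem 5.3 is thus optimal up to a factor $\sqrt{\log r}$.

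## 6 Liftings without Symmetry

For $a\in Q$, let $\mathcal{SP}_a$ be the instance with data $c(a\circ\xi)$ and $b(a\circ\xi)$. These instances differ only in the sign conventions for the risk factors. They share the same optimal value and the same linear bounds. For a fixed lifting, denote their lifted bounds by $\mathrm{LUB}_a$ and $\mathrm{LLB}_a$.

**Theorem 6.1** *Fix an $r$-semidefinite lifting of size $\ell$, an instance of $\mathcal{SP}$ with $m$ constraints, and $\delta,\eta\in(0,1/2]$. Define*

$$
\theta=\ln\max\Big\{\frac{2m\ell}\delta,\frac{4k^3\ell}\eta\Big\},\qquad
\bar\rho=\frac{2\kappa(r,\theta)+2}{\sigma^2}=\sigma^{-2}\,\mathcal O\Big(\log\frac{\ell m}{\delta\eta}+\sqrt{r\log r}\Big).
$$

*(i) Suppose that the instance is strictly feasible and that $\mathrm{UB}(1)$ and $\mathrm{LB}(1)$ are finite, with difference $\Delta$. Then each of the inequalities*

$$
\mathrm{LUB}_a\ge\mathrm{UB}(1/\bar\rho)-\eta\Delta,\qquad \mathrm{LLB}_a\le\mathrm{LB}(\bar\rho)+\eta\Delta
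$$

*fails for less than a fraction $\delta$ of all $a\in Q$.*

*(ii) Suppose instead that $C=0$. Then $\mathrm{LUB}_a\ge\mathrm{UB}(1/(2\bar\rho))$ fails for less than a fraction $\delta$ of all $a\in Q$.*

Polyhedral liftings correspond to $r=1$. Second-order conic liftings are covered by $r=2$, after a constant-factor increase in size. The factor $\bar\rho$ does not depend on the magnitude or conditioning of the data.

The proof averages solutions over the sign patterns. It requires a reweighting that preserves all moments of $\xi$ up to order two.

**Lemma 6.2** *Let $G\subseteq Q$ satisfy $|G|\ge\delta2^k$, and let $f_{aj}\in\mathcal C$ for $a\in G$ and $j\le m$. Let $\xi=u\circ\mu$, where $\mu$ takes finitely many values in $[0,1]^k$ and is independent of $u$. There are a law for $a$ on $G$, taken independent of $(u,\mu)$, and a function $\omega(u,\mu)\in[0,1]$ such that*

*(i) $\mathbb E[\omega\,p(\xi)]=(1-\eta)\mathbb E[p(\xi)]$ for every polynomial $p$ of degree at most two;*

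*(ii) $\|\mathbb E[\omega f_{aj}(\xi)\,a\circ\xi]\|_1\le\sigma^2\bar\rho\ \mathbb E[\omega f_{aj}(\xi)]$ for every $j$.*

**Proof** Write $f_{aj}=\langle\Lambda_j(a),\Phi\rangle$ as in Lemma 2.2. Apply Lemma 5.1 on $G$, with parameter $1/2$, to the block diagonal matrix with blocks $\Lambda_1,\dots,\Lambda_m$. Extend the resulting weight $t$ by zero to $Q$. With expectations uniform on $Q$, we then have

$$
t\Lambda_j\preceq(2m\ell/\delta)\,\mathbb E[t\Lambda_j]\qquad\forall j.
$$

Let the law of $a$ be proportional to $t$.

Fix a value of $\mu$. Apply Lemma 5.1 to $u\mapsto\Phi(u\circ\mu)$ with parameter $\eta_0=\eta/(4k^3)$, and call the weight $w$. With $\kappa=\kappa(r,\theta)$, Lemma 5.2 gives

$$
\big\|\mathbb E[w f_{aj}\,a\circ u\mid\mu]\big\|_1\le\kappa\,\mathbb E[w f_{aj}\mid\mu]. \tag{6}
$$

We now correct the moments of $w$. There are at most $2k^2$ monomials $\chi_I(u)=\prod_{i\in I}u_i$ with $|I|\le2$. The matrix $N_{IJ}=\mathbb E[(1-w)\chi_I\chi_J]$ has entries bounded in absolute value by $\eta_0$, so its induced 1-norm is at most $\eta/(2k)$. The solution $\alpha$ of $(\mathbb I-N)\alpha=\mathrm e_\emptyset$ therefore satisfies $\|\alpha-\mathrm e_\emptyset\|_1\le\eta/k$.

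Put $q=\sum_I\alpha_I\chi_I$. Then $|q-1|\le\eta/k$, and $\mathbb E[wq\chi_I]=\mathbb E[\chi_I]$ for $|I|\le2$. Hence $\omega=(1-\eta)wq$ takes values in $[0,1]$ and satisfies (i) conditionally on $\mu$. Since $k|q-1|\le1$ and $q\ge1/2$, inequality (6) implies

$$
\big\|\mathbb E[\omega f_{aj}\,a\circ u\mid\mu]\big\|_1\le(1-\eta)(\kappa+1)\,\mathbb E[wf_{aj}\mid\mu]\le2(\kappa+1)\,\mathbb E[\omega f_{aj}\mid\mu].
$$

Multiplying coordinate $i$ by $\mu_i\le1$ and averaging over $\mu$ proves (ii). ∎

**Proof of Theorem 6.1** The matrix $\mathbb E[LL^\top]$ is an average of the matrices $\mathbb E[LL^\top\mid\mu]$, which depend continuously on $\mu\in[0,1]^k$. By Carathéodory's theorem, some finitely supported law of $\mu$ gives the same matrix. We use that law when applying Lemma 6.2. This changes neither the objective values of rules in $\mathcal V$ nor the first two moments of $\xi$.

Given $\omega$ from the lemma, set

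$$
\pi_1=\frac\omega{1-\eta},\qquad\pi_2=\frac{1-\omega}\eta,\qquad\tilde\xi=a\circ\xi .
$$

Both $\pi_1$ and $\pi_2$ are probability densities under which $\tilde\xi$ has mean zero and covariance $\sigma^2\mathbb I$. Also, $(1-\eta)\pi_1+\eta\pi_2=1$.

*The upper bound.* Suppose that the first inequality in (i) fails on a set $G$ with $|G|\ge\delta2^k$. For each $a\in G$, choose a feasible lifted rule $x_a$ with cost below $\mathrm{UB}(1/\bar\rho)-\eta\Delta$. Apply Lemma 6.2 to its slacks $f_{aj}$. For $\nu=1,2$, define

$$
x_0^\nu=\mathbb E[\pi_\nu x_a],\qquad X^\nu=\sigma^{-2}\mathbb E[\pi_\nu x_a\tilde\xi^\top].
$$

This pair has objective value $\mathbb E[\pi_\nu c(\tilde\xi)^\top x_a]$. Its slack coefficients are $s^\nu_{0j}=\mathbb E[\pi_\nu f_{aj}]$ and $\sigma^2S^\nu_j=\mathbb E[\pi_\nu f_{aj}\tilde\xi]$.

The first pair is feasible for $\mathrm{UB}(1/\bar\rho)$ by Lemma 6.2(ii). The second is feasible for $\mathrm{LB}(1)$ because $f_{aj}\ge0$ and $\|\tilde\xi\|_\infty\le1$. The average cost of the rules $x_a$ is therefore at least

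$$
(1-\eta)\mathrm{UB}(1/\bar\rho)+\eta\,\mathrm{LB}(1)\ \ge\ \mathrm{UB}(1/\bar\rho)-\eta\Delta,
$$

a contradiction.

For (ii), make the same construction from rules with cost below $\mathrm{UB}(1/(2\bar\rho))$. Since $s_0^2\ge0$ and $\eta\le1/2$, the pair $((1-\eta)x_0^1+\eta x_0^2,\,X^1)$ is feasible for $\mathrm{UB}(1/(2\bar\rho))$. When $C=0$, its objective value is the average cost of the rules $x_a$. This is again a contradiction.

*The lower bound.* Equip $\mathcal V$ with the inner product $\mathbb E[ff']$. Strict feasibility provides a policy whose slacks are at least some $\epsilon>0$. Its orthogonal projection onto $\mathcal V^n$, taken under the original distribution, has slacks satisfying $\mathbb E[s_jf]\ge\epsilon\mathbb E[f]>0$ for all nonzero $f\in\mathcal C$. Thus Slater's condition holds, and

$$
\mathrm{LLB}_a=\sup\big\{-\mathbb E[b(a\circ\xi)^\top y]:\ y\in\mathcal C^m,\ \ A^\top y(\xi)+c(a\circ\xi)=0\ \ \forall\xi\in\Xi\big\}.
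$$

Suppose that the second inequality in (i) fails on a set $G$ with $|G|\ge\delta2^k$. Choose dual solutions $y_a$ with values above $\mathrm{LB}(\bar\rho)+\eta\Delta$, and apply Lemma 6.2 to their components. Set

$$
y_0^\nu=\mathbb E[\pi_\nu y_a],\qquad Y^\nu=\mathbb E[\pi_\nu y_a\tilde\xi^\top],\qquad d^\nu=-\mathbb E[\pi_\nu b(\tilde\xi)^\top y_a].
$$

Then $A^\top y_0^\nu=-c_0$ and $A^\top Y^\nu=-\sigma^2C$. Every pair $(x_0,X)$ therefore satisfies

$$
c_0^\top x_0+\sigma^2\operatorname{Tr}(C^\top X)-d^\nu=\sum_j\big(s_{0j}y^\nu_{0j}+S_j^\top Y_j^\nu\big). \tag{7}
$$

For $\nu=1$ we have $\|Y^1_j\|_1\le\sigma^2\bar\rho\,y^1_{0j}$, so (7) is nonnegative on the feasible set of $\mathrm{LB}(\bar\rho)$. For $\nu=2$ we have $\|Y^2_j\|_\infty\le y^2_{0j}$, so (7) is nonnegative on the feasible set of $\mathrm{UB}(1)$. The average value of the solutions $y_a$ is thus

$$
(1-\eta)d^1+\eta d^2\le(1-\eta)\mathrm{LB}(\bar\rho)+\eta\,\mathrm{UB}(1)\le\mathrm{LB}(\bar\rho)+\eta\Delta,
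$$

a contradiction. ∎

## 7 Multistage Stochastic Programs

Suppose now that the coordinates of $\xi$ are revealed in $T$ independent groups, and let $\xi^t$ be the history at stage $t$. We assume that the lifted components available at stage $t$ depend only on $\xi^t$ and that their span contains the affine functions of $\xi^t$.

The multistage bounds in [13, Section 6] are the programs of Section 2 with additional sparsity restrictions. In $\mathrm{LUB}$ and $\mathrm{LLB}$, a decision uses only the lifted components available at its stage. In $\mathrm{UB}(\gamma)$ and $\mathrm{LB}(\gamma)$, the entries of $X$ that refer to unrevealed coordinates vanish.

**Theorem 7.1** *The inequalities (2) hold for every multistage instance with fixed recourse. If $L$ acts separately on each stage and $\widehat\Xi$ is a product of stagewise sets, then $\rho=\max_t\rho_t$, where $\rho_t$ is the gain of the lifting at stage $t$.*

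**Proof** If a decision $x$ is taken before $\xi_i$ is revealed, then $\mathbb E[x\xi_i]=0$ by **(D2)**. The first construction in the proof of Theorem 3.1 therefore respects non-anticipativity. The second keeps the sparsity pattern of $X$. This proves (2).

In the separable case, minimizing a linear function over the product set shows that every $f\in\mathcal C$ is a sum of certified functions $f_t$ of single stages. By **(D2)**, $\mathbb E[f_t\xi]$ vanishes outside the coordinates of stage $t$. Hence

$$
\|\mathbb E[f\xi]\|_1\le\sigma^2\sum_t\rho_t\,\mathbb E[f_t]\le\sigma^2\big(\max_t\rho_t\big)\mathbb E[f].
$$

The reverse inequality follows by taking $f$ to depend on one stage. ∎

Theorems 4.2, 4.5 and 5.3 thus apply to sign-symmetric multistage liftings. This includes the history-dependent primal liftings of [13, Remark 6.5] whenever they are sign-symmetric. For stagewise liftings, only the largest size of a single stage matters. We do not extend Theorem 6.1 to this setting, because its weights may depend on future observations.

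## 8 Two Instances

In this section $\xi$ is uniform on the cube, so $\sigma^2=1/3$.

**Example 8.1 (Aggregate Imbalance)** Minimize $\mathbb E[x]$ subject to $x\ge\pm\mathrm e^\top\xi$. The optimal value is asymptotic to $\sqrt{2k/(3\pi)}$. The triangle inequality shows that $X=0$ is optimal in both linear bounds, which gives $\mathrm{UB}(\gamma)=\gamma k$ and $\mathrm{LB}(\gamma)=\gamma/3$. By Theorems 3.1 and 4.2, every sign-symmetric polyhedral lifting satisfies

$$
\mathrm{LLB}\le\log_2\ell,\qquad \mathrm{LUB}\ge\frac k{3\log_2\ell}.
$$

Bringing either bound within a constant factor of the optimum requires size $2^{\Omega(\sqrt k)}$, although the instance has one variable and two constraints. A sign-symmetric semidefinite lifting of polynomial size needs blocks of order $\Omega(k/\log k)$ to do so.

On the other hand, append to $(1,\xi)$ the single component $\psi=|\mathrm e^\top\xi|$, and describe $\widehat\Xi$ by $\xi\in\Xi$ and $\pm\mathrm e^\top\xi\le\psi\le k$. This lifting has size $2k+3$, and its upper bound is exact. As the optimal value is at most $\sqrt{k/3}$, its gain is at least $\sqrt{3k}$. Hence neither the symmetry assumption in Section 4 nor the exceptional sign patterns in Theorem 6.1 can be dropped.

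The second example shows that the logarithmic factor is also needed in the upper bound when costs are deterministic.

**Example 8.2 (Vertex Decomposition)** With one variable $x_v$ for each of the $2^k$ vertices of the cube, consider

$$
\text{minimize}\quad\mathbb E\Big[\sum_{v\in Q}x_v+\mathrm e^\top y\Big]\qquad\text{subject to}\quad x\ge0,\quad -y\le\xi-\sum_{v\in Q}x_vv\le y .
$$

The optimal value is at most one. In $\mathrm{UB}(\gamma)$, the nonnegativity constraints give $x_{0v}\ge\gamma\sum_i|X_{vi}|$. The two constraints for coordinate $i$ imply $y_{0i}\ge\gamma(1-\sum_v|X_{vi}|)$. Summing gives $\mathrm{UB}(\gamma)\ge\gamma k$. Every sign-symmetric polyhedral lifting therefore has

$$
\mathrm{LUB}\ge\frac k{3\log_2\ell}.
$$

For the multilinear lifting of Example 4.3, take $y=0$ and

$$
x_v(\xi)=2^{-k}\sum_{\text{blocks }I}\ \prod_{i\in I}(1+v_i\xi_i).
$$

This rule is feasible and costs $k/d$. When $d/\log k\to\infty$, we have $\log_2\ell=(1+o(1))d$. On this instance, the separable multilinear liftings of [13] are then within a factor $3+o(1)$ of the best sign-symmetric polyhedral or second-order conic lifting of the same size.
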